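# A short proof of the self-normalized portmanteau limit theorem for seasonal ARMA models with uncorrelated but dependent errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boubacar Maïnassara and Ilmi Amir obtained a pivotal limit for self-normalized portmanteau statistics in multiplicative seasonal ARMA (SARMA) models driven by a weak white noise. We give a short, self-contained proof under their moment and mixing conditions. It consists of one martingale decomposition and one Taylor expansion, and it also yields the limit laws of the residual autocorrelations and of the Box–Pierce and Ljung–Box statistics. The original proof takes for granted that a long-run covariance matrix is nonsingular. We state this condition explicitly, in a weaker form, and show that the theorem is false without it.

**AMS subject classifications:** Primary 62M10, 62F05; secondary 60F17, 60G42.

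**Keywords:** martingale approximation, portmanteau test, residual autocorrelation, self-normalization, weak SARMA model.

## 1. Introduction

Let $L$ be the lag operator and $s$ the seasonal period. A real stationary process $(X_t)$ follows a SARMA$(p,q)(P,Q)_s$ model when

$$a_{\theta_0}(L)\,\mathbf a_{\theta_0}(L)X_t=b_{\theta_0}(L)\,\mathbf b_{\theta_0}(L)\epsilon_t,\qquad t\in\mathbb Z, \tag{1}$$

where

$$a_\theta(z)=1-\sum_{i=1}^p a_iz^i,\quad b_\theta(z)=1-\sum_{i=1}^q b_iz^i,\quad \mathbf a_\theta(z)=1-\sum_{i=1}^P \mathbf a_iz^{si},\quad \mathbf b_\theta(z)=1-\sum_{i=1}^Q \mathbf b_iz^{si}.$$

The vector $\theta$ collects the $k_0=p+q+P+Q\ge1$ coefficients, and $\theta_0$, with entries $a_{0i},b_{0i},\mathbf a_{0i},\mathbf b_{0i}$, is its true value. The model is called *strong* when the errors are independent and identically distributed. It is called *weak* when one only requires

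**(A0):** The $\epsilon_t$ are centered and uncorrelated, with common variance $\sigma_0^2>0$.

A fitted model is usually checked through its first $m$ residual autocorrelations $\hat\rho(h)$. For a sample of size $n$, the statistics of Box and Pierce [4] and Ljung and Box [19] are

$$Q_m^{\rm BP}=n\sum_{h=1}^m\hat\rho^2(h),\qquad Q_m^{\rm LB}=n(n+2)\sum_{h=1}^m\frac{\hat\rho^2(h)}{n-h}. \tag{2}$$

McLeod [21] treated strong seasonal models. For weak ARMA models, Francq, Roy and Zakoïan [12] showed that the limit of (2) is a weighted sum of chi-squared variables with unknown weights. Self-normalization, due to Kiefer, Vogelsang and Bunzel [17] and Lobato [20], removes such nuisance parameters. It was applied to weak ARMA and VARMA residuals by Boubacar Maïnassara and Saussereau [3], to SARMA residuals by Boubacar Maïnassara and Ilmi Amir [2], and later to FARIMA residuals [1].

Our subject is the main result of [2], its Theorems 3 and 4. The proof there follows [3]. It starts from previously established expansions of the estimator and of the residual autocovariances. It truncates the score at a finite lag, applies Herrndorf's invariance principle [15], and removes the truncation by a bound that is uniform in $n$. Separate arguments address the invertibility of the normalizing matrix and its replacement by an observable version.

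Two observations make these steps unnecessary.

1. The statistic involves the partial sum process only through its endpoint and through quadratic integrals. For such functionals, a coboundary with a moment of any order greater than one is negligible by a one-line bound. Gordin's decomposition therefore applies directly to the untruncated score. There is no double limit and no maximal inequality for a remainder.
2. The linear map that defines the normalizing matrix annihilates the first-order effect of estimating $\theta_0$. One expansion of the partial sums thus gives the rate of the estimator, the limit of the residual autocovariances and the limit of the observable normalizing matrix.

The only probabilistic limit theorems that we quote are the uniform ergodic theorem and the invariance principle for stationary martingale differences. Mixing enters once, through Davydov's covariance inequality. No result on weak ARMA models is used.

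The ingredients have a history. The martingale decomposition is Gordin's [14]. For coboundaries that are not square integrable, see [10] and the discussion in [9], which recalls that the invariance principle in the uniform topology can then fail. Treating integral functionals by weak convergence in $L^p$ spaces is classical [5]. The removal of an estimation effect by a linear transformation is used for portmanteau tests in [8, 23], and the role of that effect in self-normalization is analysed in [18]. Our consistency argument is the standard one, as in [13]. What we contribute is the resulting short proof and the counterexamples of Section 4.

Section 2 gives the assumptions and Section 3 the results, numbered as in [2]. Section 4 illustrates the nondegeneracy condition and Section 5 concludes. The results of Section 3 are proved in the appendix.

## 2. Estimation of weak SARMA models

The parameter space $\Theta\subset\mathbb R^{k_0}$ is compact, and for $\theta\in\Theta$ none of the four polynomials vanishes on $|z|\le1$. Write

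$$\pi_\theta(z)=\frac{a_\theta(z)\mathbf a_\theta(z)}{b_\theta(z)\mathbf b_\theta(z)}=\sum_{i\ge0}\pi_i(\theta)z^i,$$

$$\epsilon_t(\theta)=\sum_{i\ge0}\pi_i(\theta)X_{t-i},\qquad e_t(\theta)=\sum_{0\le i<t}\pi_i(\theta)X_{t-i}.$$

Thus $\epsilon_t(\theta_0)=\epsilon_t$, while $e_t(\theta)$ is the residual computed recursively from zero initial values. In particular $e_t(\theta)=0$ for $t\le0$. The Gaussian quasi-maximum likelihood estimator $\hat\theta_n$ is a measurable minimizer over $\Theta$ of

$$Q_n(\theta)=\frac1n\sum_{t=1}^ne_t^2(\theta),$$

and $\hat\sigma^2=Q_n(\hat\theta_n)$. Put

$$D_t=\frac{\partial\epsilon_t(\theta_0)}{\partial\theta},\qquad M=\mathbb E\,D_tD_t',\qquad J=2\sigma_0^{-2}M.$$

The model is assumed non-redundant, in the sense that $\pi_\theta\ne\pi_{\theta_0}$ for $\theta\in\Theta\setminus\{\theta_0\}$ and $J$ is invertible. Both properties are presupposed in [2], where $\hat\theta_n$ is consistent and $J^{-1}$ enters the definition of the statistics. The next three assumptions are also those of [2].

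**(A1):** $(\epsilon_t)$ is strictly stationary and ergodic.

**(A2):** $\theta_0$ is an interior point of $\Theta$.

**(A3):** For some $\nu>0$, $\ \mathbb E|\epsilon_t|^{4+2\nu}<\infty$ and $\sum_{k\ge0}\alpha(k)^{\nu/(2+\nu)}<\infty$.

Here $\mathcal F_t=\sigma(\epsilon_u,u\le t)$, and $\alpha(k)$ is the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over $E\in\mathcal F_0$ and $F\in\sigma(\epsilon_u,u\ge k)$.

## 3. Diagnostic checking

Fix $m\ge1$. We work under the null hypothesis **(H0)** that $(X_t)$ satisfies (1), in the setting of Section 2. With $\hat e_t=e_t(\hat\theta_n)$, let

$$\hat\gamma(h)=\frac1n\sum_{t=h+1}^n\hat e_t\hat e_{t-h},\qquad \hat\rho(h)=\frac{\hat\gamma(h)}{\hat\sigma^2}.$$

The vectors $\hat\gamma_m$ and $\hat\rho_m$ collect these quantities for $h=1,\dots,m$.

### 3.1. Limit law of the residual autocorrelations

Set $Y_t=(\epsilon_{t-1},\dots,\epsilon_{t-m})'$, $\Phi_m=\mathbb E\,Y_tD_t'$, $\Lambda=(\Phi_m\,|\,I_m)$ and

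$$w_t=\begin{pmatrix}-2\sigma_0^{-2}J^{-1}D_t\,\epsilon_t\\ Y_t\,\epsilon_t\end{pmatrix},\qquad \Xi=\sum_{h\in\mathbb Z}\mathbb E\,w_0w_h',\qquad \Omega=\Lambda\Xi\Lambda'.$$

The series converges absolutely by Lemma 5 below. The matrix $\Omega$ is denoted $\Sigma_{\hat\gamma_m}$ in [2]. Observe that

$$\Lambda w_t=\epsilon_tR_t,\qquad R_t=Y_t-\Phi_mM^{-1}D_t, \tag{3}$$

where $R_t$ is the residual of the linear regression of $Y_t$ on $D_t$.

**Proposition 1.** *Under (H0) and (A0)–(A3),*
$$\sqrt n\,\hat\gamma_m\xrightarrow{\rm d}\mathcal N(0,\Omega),\qquad \sqrt n\,\hat\rho_m\xrightarrow{\rm d}\mathcal N(0,\sigma_0^{-4}\Omega).$$

**Theorem 2.** *Under the same assumptions, both statistics in (2) converge in distribution to $\sum_{i=1}^m\xi_iN_i^2$, where the $\xi_i$ are the eigenvalues of $\sigma_0^{-4}\Omega$ and the $N_i$ are independent standard normal variables.*

### 3.2. Self-normalized limit law

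The normalizing matrix is

$$C_m=\frac1{n^2}\sum_{t=1}^nS_tS_t',\qquad S_t=\sum_{j=1}^t\Lambda w_j-\frac tn\sum_{j=1}^n\Lambda w_j. \tag{4}$$

For a standard Brownian motion $B_m$ in $\mathbb R^m$, let

$$V_m=\int_0^1\{B_m(r)-rB_m(1)\}\{B_m(r)-rB_m(1)\}'\,dr,\qquad \mathcal U_m=B_m(1)'V_m^{-1}B_m(1).$$

Quantiles of $\mathcal U_m$ are given in [20]. We use the nondegeneracy condition

**(N):** $\Omega$ is nonsingular.

The statements in [2] do not list (N). They list instead

**(A4):** The law of $\epsilon_t$ has a positive density near zero.

However, the proof in [2] asserts without argument that $\Xi$ is positive definite, and then inverts $\Omega$. Since $\Lambda$ has rank $m$, condition (N) is implied by that assertion. Section 4 shows that the next two theorems are false with (A4) in place of (N). Our proof does not use (A4).

**Theorem 3.** *Under (H0), (A0)–(A3) and (N), the matrix $C_m$ is invertible with probability tending to one, and*
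$$n\,\hat\gamma_m'C_m^{-1}\hat\gamma_m\xrightarrow{\rm d}\mathcal U_m,\qquad n\,\sigma_0^4\,\hat\rho_m'C_m^{-1}\hat\rho_m\xrightarrow{\rm d}\mathcal U_m.$$

For the observable version, let $\hat D_t=\partial e_t(\hat\theta_n)/\partial\theta$, $\hat Y_t=(\hat e_{t-1},\dots,\hat e_{t-m})'$ and

$$\hat M=\frac1n\sum_{t=1}^n\hat D_t\hat D_t',\qquad \hat J=2\hat\sigma^{-2}\hat M,\qquad \hat\Phi_m=\frac1n\sum_{t=1}^n\hat Y_t\hat D_t'.$$

Define $\hat\Lambda$, $\hat w_t$ and $\hat C_m$ by substituting $\hat e_t,\hat D_t,\hat Y_t,\hat\sigma^2,\hat J,\hat\Phi_m$ in the formulas for $\Lambda$, $w_t$ and $C_m$.

**Theorem 4.** *Under the assumptions of Theorem 3, the matrix $\hat C_m$ is invertible with probability tending to one, and*
$$Q_m^{\rm SN}=n\,\hat\sigma^4\,\hat\rho_m'\hat C_m^{-1}\hat\rho_m=n\,\hat\gamma_m'\hat C_m^{-1}\hat\gamma_m\xrightarrow{\rm d}\mathcal U_m.$$
*The limit is the same for the Ljung–Box version, in which $\hat\rho(h)$ is multiplied by $\{(n+2)/(n-h)\}^{1/2}$.*

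## 4. Illustrations

This section concerns condition (N) only and is not used in the proofs.

### 4.1. Martingale difference errors

Suppose that $\mathbb E(\epsilon_t\mid\mathcal F_{t-1})=0$, as for independent or GARCH errors. Suppose also that (A4) holds and that the four polynomials have their nominal degrees at $\theta_0$. Then (N) is automatic.

Indeed, (3) gives $c'\Omega c=\mathbb E\,\epsilon_t^2(c'R_t)^2$, and $\epsilon_t\neq0$ almost surely. If $c'\Omega c=0$, then $c'Y_t$ is a linear combination of the coordinates of $D_t$. By (A0), the polynomial $\sum_{h=1}^mc_hz^h$ is then a linear combination of the functions

$$\frac{z^i}{a_{\theta_0}(z)}\ (i\le p),\qquad \frac{z^i}{b_{\theta_0}(z)}\ (i\le q),\qquad \frac{z^{si}}{\mathbf a_{\theta_0}(z)}\ (i\le P),\qquad \frac{z^{si}}{\mathbf b_{\theta_0}(z)}\ (i\le Q).$$

These are bounded at infinity, so $c=0$.

### 4.2. Two degenerate models

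Both examples satisfy (H0) and (A0)–(A4). They also satisfy the normalization $a_{0p}^2+b_{0q}^2+\mathbf a_{0P}^2+\mathbf b_{0Q}^2\ne0$ of [2], in which a coefficient of order zero counts as $1$.

**Example 1 (Theorem 3 fails without (N)).** Take independent Gaussian errors, $p=q=P=Q=1$ and $s=12$. Let $(a_{01},b_{01},\mathbf a_{01},\mathbf b_{01})=(0,\frac12,\frac13,-\frac13)$, and let $\Theta$ be a small closed ball around this point. Then $\partial\epsilon_t(\theta_0)/\partial a_1=-\epsilon_{t-1}$, so the first coordinate of $R_t$ is zero. By (3) and (4), $C_m$ is singular for all $n$ and $m$.

**Example 2 (Theorem 4 fails without (N)).** We build the noise from consecutive blocks, each ending with a value $\pm1$. If a block ends at time $\tau$, the next block is $\epsilon_\tau x$, where $x$ is drawn independently of the past and equals

$$(\eta,\,-1),\qquad (-\varsigma/2,\ 1,\ \varsigma)\qquad\text{or}\qquad(\varsigma,\ -1/2,\ \varsigma)$$

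with probabilities $1/3$, $4/9$ and $2/9$. Here $\eta$ is uniform on $[-1,1]$ and $\varsigma$ is a fair sign.

The sign $\epsilon_\tau$, the block type (including $\varsigma$) and the position in the block form a finite, irreducible, aperiodic Markov chain. We take its stationary version. Then $\epsilon_t$ is a bounded function of the state and of an independent uniform variable, so it is geometrically mixing. Its law has a positive density on $(-\frac12,\frac12)$. This gives (A1), (A3) and (A4).

To check (A0), set $x_i=0$ beyond the end of the block. We have

$$\mathbb Ex_2=-\tfrac13+\tfrac49-\tfrac19=0,\qquad \mathbb Ex_1x_3=-\tfrac29+\tfrac29=0.$$

All other $\mathbb Ex_i$, and all other $\mathbb Ex_ix_j$ with $i<j$, vanish by symmetry. For $u<t$, split $\mathbb E\,\epsilon_u\epsilon_t$ according to the last block end $\tau<t$. Each term contains the factor $\mathbb Ex_{t-\tau}$ if $\tau\ge u$, and the factor $\mathbb Ex_{u-\tau}x_{t-\tau}$ if $\tau<u$. Hence $\mathbb E\,\epsilon_u\epsilon_t=0$, and likewise $\mathbb E\epsilon_t=0$.

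Every block satisfies $x_1+x_1x_2+x_2x_3=0$. Therefore $\sum_{t=2}^n\epsilon_t\epsilon_{t-1}=0$ whenever blocks end at both times $1$ and $n$. The mean block length is $8/3$, so the probability of this event tends to $9/64$.

Now take the AR(1) model with $a_{01}=0$, $\Theta=[-\frac12,\frac12]$ and $m=1$. On the above event $\hat\theta_n=0$ and $\hat D_t=-\hat Y_t$, whence $\hat\gamma(1)=0$ and $\hat C_1=0$. Thus $Q_1^{\rm SN}$ is undefined with non-vanishing probability. A generalized inverse would give it the value $0$ on this event, whereas $\mathcal U_1$ has no atom.

Nonzero leading coefficients do not restore (N) in general. With the same noise in a pure seasonal AR(1) model with $s\ge2$, we have $\Phi_1=0$. Then $\Lambda w_t=\epsilon_t\epsilon_{t-1}$ has bounded partial sums, and $\Omega=0$ for every value of $\mathbf a_{01}$.

## 5. Conclusion

The four limit results of [2] follow from one joint convergence, displayed as (11) below. It holds under (H0) and (A0)–(A3) alone. Nondegeneracy is needed only to invert the limiting matrix. It is automatic in the martingale difference setting of Section 4.1, but for a general weak white noise it has to be assumed.

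## Appendix A. Proofs

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_a$ for the $L^a(\mathbb P)$ norm, $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$, and $K$ for a constant that may change from line to line. Three classical facts are used.

**(F1) Covariance inequality [6].** If $U$ is $\mathcal F_0$-measurable and $V$ is $\sigma(\epsilon_u,u\ge k)$-measurable, then
$$|\operatorname{Cov}(U,V)|\le K\alpha(k)^{\nu/(2+\nu)}\|U\|_{2+\nu}\|V\|_{2+\nu}.$$

**(F2) Martingale invariance principle** (a special case of [11, Chapter 7, Theorem 1.4]). Let $(d_t)$ be a stationary, ergodic, square integrable martingale difference sequence in $\mathbb R^k$, with covariance matrix $\Gamma$, possibly singular. Then $n^{-1/2}\sum_{t=1}^{\lfloor n\cdot\rfloor}d_t\xrightarrow{\rm d}\Gamma^{1/2}B_k$ in the Skorokhod space on $[0,1]$.

**(F3) Uniform ergodic theorem [22].** Let $(F_t)$ be a stationary ergodic sequence of random continuous functions on $\Theta$ with $\mathbb E\sup_\Theta|F_0|<\infty$. Then, almost surely, $n^{-1}\sum_{t=1}^nF_t$ converges uniformly to the continuous function $\mathbb EF_0$.

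By compactness, there is $\kappa\in(0,1)$ such that the four polynomials have no zero in $|z|\le1/\kappa$ for any $\theta\in\Theta$. By Cauchy's estimates, the $i$-th Taylor coefficients of $\pi_\theta$ and of $\pi_\theta/\pi_{\theta_0}$, together with their first two derivatives in $\theta$, are bounded by $K\kappa^i$ on $\Theta$. The second function has constant term $1$, so

$$\epsilon_t(\theta)=\epsilon_t+\sum_{i\ge1}c_i(\theta)\epsilon_{t-i},\qquad Z_t:=\begin{pmatrix}D_t\\Y_t\end{pmatrix}=\sum_{i\ge1}\zeta_i\,\epsilon_{t-i},\quad|\zeta_i|\le K\kappa^i. \tag{5}$$

Put

$$v_t=\epsilon_tZ_t,\qquad W_n(r)=\frac1{\sqrt n}\sum_{t=1}^{\lfloor nr\rfloor}v_t,\qquad A=(-\Phi_mM^{-1}\,|\,I_m).$$

Then $v_t\in L^{2+\nu}$, $\ w_t=\operatorname{diag}(-M^{-1},I_m)\,v_t$ and $\Lambda w_t=Av_t$.

We regard vector-valued paths on $[0,1]$ as elements of the separable Hilbert space $H$ with norm

$$\|x\|_H^2=|x(1)|^2+\int_0^1|x(r)|^2\,dr.$$

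Skorokhod convergence implies bounded convergence almost everywhere and at $r=1$. Hence (F2) also holds in $H$.

**Lemma 5.** *The series $\Gamma=\sum_{h\in\mathbb Z}\mathbb E\,v_0v_h'$ converges absolutely, and $W_n\xrightarrow{\rm d}\Gamma^{1/2}B_{k_0+m}$ in $H$.*

*Proof.* **Decomposition.** Let $\beta=(2+\nu)/(1+\nu)\in(1,2)$ be the exponent conjugate to $2+\nu$. For $i\ge1$, the product $\epsilon_k\epsilon_{k-i}$ is centered and has $L^{2+\nu}$ norm at most $\|\epsilon_0\|_{4+2\nu}^2$. Thus $\|\mathbb E_0(\epsilon_k\epsilon_{k-i})\|_\beta$ is always at most $K$. By (F1) and duality, it is at most $K\alpha(k-i)^{\nu/(2+\nu)}$ when $k>i$. By (5),

$$\sum_{k\ge1}\|\mathbb E_0v_k\|_\beta\le K\sum_{i\ge1}\kappa^i\Big(i+\sum_{k\ge1}\alpha(k)^{\nu/(2+\nu)}\Big)<\infty. \tag{6}$$

Since $\mathbb E\,v_0v_k'=\mathbb E\,v_0(\mathbb E_0v_k)'$, Hölder's inequality gives the absolute convergence of $\Gamma$. By (6), we may define stationary ergodic sequences in $L^\beta$ by

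$$g_t=\sum_{k\ge1}\mathbb E_tv_{t+k},\qquad d_t=v_t+g_t-g_{t-1}.$$

As $\mathbb E_{t-1}(v_t+g_t)=g_{t-1}$, the $d_t$ are martingale differences.

**Variance.** We claim that $d_1\in L^2$ and $\mathbb E\,d_1d_1'=\Gamma$. By taking linear combinations of coordinates, it suffices to treat scalar $v_t,g_t,d_t$. Let $\psi_N$ be Huber's function [16], equal to $x^2$ for $|x|\le N$ and to $2N|x|-N^2$ otherwise. Its derivative is bounded, so $\mathbb E\,\psi_N'(g_0)d_1=0$ and $\mathbb E\psi_N(g_0)=\mathbb E\psi_N(g_1)<\infty$. The identity $g_0+d_1=g_1+v_1$ then gives

$$\mathbb E\big[\psi_N(g_0+d_1)-\psi_N(g_0)-\psi_N'(g_0)d_1\big]=\mathbb E\big[\psi_N(g_1+v_1)-\psi_N(g_1)\big].$$

Let $N\to\infty$. The left integrand equals $2d_1^2\int_0^1(1-y)\mathbf 1\{|g_0+yd_1|\le N\}\,dy$, which increases to $d_1^2$. The right integrand tends to $v_1^2+2v_1g_1$. Since $|\psi_N'(x)|\le2|x|$, it is dominated by $2|v_1|(|v_1|+|g_1|)$, which is integrable by Hölder's inequality. Hence

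$$\mathbb Ed_1^2=\mathbb Ev_1^2+2\sum_{k\ge1}\mathbb E\,v_1v_{1+k}=\Gamma.$$

**Remainder.** We have

$$W_n(r)=\frac1{\sqrt n}\sum_{t=1}^{\lfloor nr\rfloor}d_t+\frac{g_0}{\sqrt n}-\frac{g_{\lfloor nr\rfloor}}{\sqrt n}.$$

The first term has the required limit by (F2), and the second tends to zero. For the third, the subadditivity of $y\mapsto y^{\beta/2}$ gives

$$\mathbb E\Big\|\frac{g_{\lfloor n\cdot\rfloor}}{\sqrt n}\Big\|_H^\beta=\mathbb E\Big(\frac{|g_n|^2}n+\frac1{n^2}\sum_{t=0}^{n-1}|g_t|^2\Big)^{\beta/2}\le\big(n^{-\beta/2}+n^{1-\beta}\big)\,\mathbb E|g_0|^\beta\longrightarrow0.\qquad\square$$

The bound (6) also implies the projective criterion of Dedecker and Rio [7]. Working in $H$ lets us do without their invariance principle.

**Lemma 6.** *Let $\hat W_n(r)=n^{-1/2}\sum_{t=1}^{\lfloor nr\rfloor}\hat\Lambda\hat w_t$. Almost surely, $\hat\sigma^2\to\sigma_0^2$, and $\hat W_n(1)=\sqrt n\,\hat\gamma_m$ for all large $n$. Moreover $\|\hat W_n-AW_n\|_H\to0$ in probability.*

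*Proof.* **Averages.** Let $f_t(\theta)$ be a product of two factors, each of which is some $e_{t-h}(\theta)$, $0\le h\le m$, or one of its partial derivatives of order one or two. Let $F_t(\theta)$ be the same product with $\epsilon$ in place of $e$. By the bounds on $\pi_i$, the supremum over $\Theta$ of each factor has $L^2$ norm at most $K$. The supremum of the difference between corresponding factors has $L^2$ norm at most $K\kappa^t$. Hence $\mathbb E\sup_\Theta|f_t-F_t|\le K\kappa^t$. With (F3) we obtain, almost surely,

$$\sum_{t\ge1}\sup_\Theta|f_t-F_t|<\infty,\qquad \max_{t\le n}\,\sup_\Theta\Big|\sum_{j=1}^tf_j-t\,\mathbb EF_0\Big|=o(n). \tag{7}$$

For the maximum we used that $y_t=o(t)$ implies $\max_{t\le n}|y_t|=o(n)$.

In particular $Q_n(\theta)$ converges uniformly to the continuous function

$$\mathbb E\epsilon_0^2(\theta)=\sigma_0^2\Big\{1+\sum_{i\ge1}c_i^2(\theta)\Big\}.$$

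By non-redundancy, its only minimizer is $\theta_0$. Thus $\delta_n=\hat\theta_n-\theta_0\to0$ almost surely. By (7) again, almost surely,

$$\hat\sigma^2\to\sigma_0^2,\qquad\hat M\to M,\qquad\hat\Phi_m\to\Phi_m,\qquad\hat A:=(-\hat\Phi_m\hat M^{-1}\,|\,I_m)\to A.$$

**Expansion.** Define

$$T_t(\theta)=\sum_{j=1}^te_j(\theta)\Big(\frac{\partial e_j(\theta)}{\partial\theta'},\,e_{j-1}(\theta),\dots,e_{j-m}(\theta)\Big)',$$

so that $\hat W_n(r)=n^{-1/2}\hat A\,T_{\lfloor nr\rfloor}(\hat\theta_n)$. The entries of $T_t$ and of $\partial T_t/\partial\theta'$ are sums of products covered by (7). Let $Z_t(\theta)$ be defined as $Z_t$ with $\theta$ in place of $\theta_0$. At $\theta_0$, the mean derivative of $\epsilon_t(\theta)Z_t(\theta)$ is

$$G=\mathbb E\,Z_tD_t'+\mathbb E\Big(\epsilon_t\frac{\partial Z_t(\theta_0)}{\partial\theta'}\Big)=\begin{pmatrix}M\\\Phi_m\end{pmatrix}.$$

The second expectation vanishes because, by (5), $\partial Z_t/\partial\theta'$ is linear in $\epsilon_{t-1},\epsilon_{t-2},\dots$ Consequently

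$$AG=0. \tag{8}$$

By (A2), the segment from $\theta_0$ to $\hat\theta_n$ eventually lies in the interior of $\Theta$. Integrate $\partial T_t/\partial\theta'$ along it. Apply the first part of (7) to $T_t(\theta_0)$ and the second part to the derivative. This gives, almost surely and uniformly in $t\le n$,

$$T_t(\hat\theta_n)=\sum_{j=1}^tv_j+t\,G\delta_n+o(n|\delta_n|)+O(1). \tag{9}$$

Take $t=n$. The first $k_0$ coordinates of $T_n(\hat\theta_n)$ equal $\frac n2\,\partial Q_n(\hat\theta_n)/\partial\theta$, which is eventually zero. The last $m$ coordinates equal $n\hat\gamma_m$. This proves that eventually $\hat W_n(1)=\sqrt n\,\hat\gamma_m$. Also, $M$ is invertible and $W_n(1)=O_{\mathbb P}(1)$ by Lemma 5, so the first $k_0$ coordinates of (9) give $\sqrt n\,\delta_n=O_{\mathbb P}(1)$.

Finally, multiply (9) by $n^{-1/2}\hat A$. Since $\hat AG\to0$ by (8), we get

$$\sup_{0\le r\le1}|\hat W_n(r)-\hat AW_n(r)|=o_{\mathbb P}(1).$$

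The lemma follows because $\hat A\to A$ and $\|W_n\|_H=O_{\mathbb P}(1)$. $\square$

**Proof of Proposition 1 and Theorems 2–4.** The map

$$\mathcal C(x)=\int_0^1\{x(r)-rx(1)\}\{x(r)-rx(1)\}'\,dr \tag{10}$$

is Lipschitz on bounded subsets of $H$. Since $S_0=S_n=0$, the matrix $C_m$ equals the integral (10) for $x=AW_n$, with $rx(1)$ replaced by $\lfloor nr\rfloor x(1)/n$. This replacement changes each factor by at most $|x(1)|/n$. The same holds for $\hat C_m$ with $x=\hat W_n$. By Lemma 6, both $C_m$ and $\hat C_m$ therefore equal $\mathcal C(AW_n)+o_{\mathbb P}(1)$, and $\sqrt n\,\hat\gamma_m=AW_n(1)+o_{\mathbb P}(1)$.

As $A\Gamma A'=\Omega$, Lemma 5 gives $AW_n\xrightarrow{\rm d}\Omega^{1/2}B_m$ in $H$. By the continuous mapping theorem,

$$\big(\sqrt n\,\hat\gamma_m,\ C_m,\ \hat C_m\big)\xrightarrow{\rm d}\big(\Omega^{1/2}B_m(1),\ \Omega^{1/2}V_m\Omega^{1/2},\ \Omega^{1/2}V_m\Omega^{1/2}\big). \tag{11}$$

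The first component and $\hat\sigma^2\to\sigma_0^2$ give Proposition 1. Theorem 2 follows by diagonalizing $\Omega$, since $(n+2)/(n-h)\to1$.

The matrix $V_m$ is almost surely invertible. Indeed, by continuity of paths, $c'V_mc=0$ forces $c$ to be orthogonal to $B_m(r)-rB_m(1)$ for every $r$. The values of this bridge at $m$ fixed distinct points of $(0,1)$ have a joint density, so they almost surely span $\mathbb R^m$.

Under (N), the limit matrix in (11) is thus almost surely invertible. Invertible matrices form an open set, so $C_m$ and $\hat C_m$ are invertible with probability tending to one. Apply the map $(y,C)\mapsto y'C^{-1}y$ to (11). The factors $\Omega^{1/2}$ cancel, and both $n\hat\gamma_m'C_m^{-1}\hat\gamma_m$ and $n\hat\gamma_m'\hat C_m^{-1}\hat\gamma_m$ converge in distribution to $\mathcal U_m$. The remaining statistics in Theorems 3 and 4 are obtained by multiplying the coordinates of $\hat\gamma_m$ by factors that tend to one, which does not affect (11). $\square$
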